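# Random dissections for multi-horizon stochastic optimization: monotone bounds without exponential enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micheli, Varagapriya, Maggioni and Bayraksan (2026) bound a multi-horizon stochastic program by dividing the operational scenarios at each of its $N$ strategic nodes into $m$ groups. Their expectation-based bound needs $m^N$ subproblems. Their node-based alternative needs only $m$, but we show that it can exceed the optimal value. We construct random lower bounds that are valid and monotone for every draw and whose mean is at least the expectation-based bound. At a given level, $N(m-1)+1$ of the original subproblems suffice, and $m$ suffice for equiprobable groups. If a subproblem may contain two groups per node, then $m-1$ suffice for all probabilities and all $N$. For a complete binary refinement chain with $2\le r\le m$ groups per node, the worst-case number is $m^{1+\Theta(1/r)}/r$ up to constant factors. We prove lower bounds matching these counts. For methods that observe only subproblem values, we also show that randomization is necessary and that our failure probability is optimal for equiprobable groups. No convexity is assumed.

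## 1. Introduction

Capacity expansion in a power system involves investments made over decades and dispatch decisions made over hours. The multi-horizon stochastic program (MHSP) of Kaut et al. (2014) models both by attaching an operational scenario tree to each node of a strategic tree. Large instances must be solved approximately, and lower bounds are needed to certify the solutions.

Bounds from groups of scenarios originate with Birge (1982). Sandıkçı et al. (2013) and Maggioni et al. (2016) developed hierarchies of such bounds, and Maggioni and Pflug (2016) introduced refinement chains. Bakir et al. (2020) proposed sampling partitions of the scenario set and keeping the best resulting bound. Hewitt et al. (2026) use refinement chains within the L-shaped method. Maggioni and Spinelli (2026) survey the area.

For MHSPs, Maggioni et al. (2020) studied expected-value and wait-and-see bounds. The closest work to ours, and to our knowledge the only one on scenario groups for MHSPs, is Micheli et al. (2026). Their *expectation-based* chain enumerates every way of selecting one operational group at each strategic node. They could evaluate it only on their instance with three strategic nodes. Their *node-based* chain avoids the enumeration but is not valid in general (Example 1). Where it is valid, its gap can be $m^{N-1}$ times that of the expectation-based bound (Proposition 5).

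We obtain the strength of the first chain at a cost close to that of the second. Our contributions are the following.

1. We construct random chains of lower bounds that are monotone in both the strategic and the operational level for every draw. Their mean is at least the expectation-based bound. The best of $T$ draws has at most $1+\varepsilon$ times its gap, except with probability at most $(1+\varepsilon)^{-T}$ (Propositions 1–3). Table 1 gives the cost of a draw.
2. We prove that the counts for one level are optimal. For whole binary chains, we determine the trade-off between the number and the size of the subproblems (Proposition 4).
3. We show that deterministic methods based on subproblem values need exponentially many of them to obtain a comparable gap. We also show that the probability $(1+\varepsilon)^{-T}$ is optimal for equiprobable groups (Proposition 5).

| Scheme | Group weights | Groups per node | Subproblems | $N=31,\ m=16$ |
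|---|---|---|---|---|
| Expectation-based | arbitrary | 1 | $m^N$ | $2.1\cdot10^{37}$ |
| Proposition 2 | arbitrary | 1 | $N(m-1)+1$ | 466 |
| Proposition 2 | equal | 1 | $m$ | 16 |
| Proposition 3 | arbitrary | $r\ge2$ | $\lceil (m-1)/(r-1)\rceil$ | 15 for $r=2$ |

*Table 1. Subproblems for one operational level with the strategic tree undivided. The last column uses the dimensions of the large instance of Micheli et al., with groups of four scenarios.*

The idea of sampling valid bounds whose mean is an expensive bound is due to Bakir et al. (2020). Their partitions cover the whole joint scenario set, which here has exponential size. We need only reproduce the marginal law at each node. To do so we use random shifts (Cranley and Patterson, 1976), in the spirit of Latin hypercube sampling (McKay et al., 1979), and the alias method (Walker, 1977; Dieter, 1982). Alias constructions have also been used to couple distributions (Li, 2020) and have been split into parts for parallel computation (Hübschle-Schneider and Sanders, 2019).

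Section 2 fixes notation and recalls the existing bounds. Section 3 constructs the new ones, Section 4 treats their optimality, and Section 5 concludes. The appendix proves Proposition 4.

## 2. Preliminaries and Background

### 2.1. Multi-Horizon Scenario Trees

Let $\mathcal N$ be the node set of a finite strategic tree, let $N=|\mathcal N|$, and let $a(n)$ be the ancestor of node $n$. The strategic scenarios have law $\Pi$. Node $n$ carries a finite set $\Omega_n$ of operational scenarios with law $P_n$. These laws have full support. Write $P=(P_n)_{n\in\mathcal N}$ and $[m]=\{1,\dots,m\}$.

Let $\Pi'$ be any law on the strategic scenarios, with $\Pi'_n$ the probability of visiting $n$. Let $R=(R_n)_n$ be any family of operational laws. Define

$$
V(\Pi',R)=\inf_{x,y}\ \sum_{n}\Pi'_n\Big(c_n(x_n)+\sum_{\omega\in\Omega_n}R_n(\omega)\,q_n^\omega(y_n^\omega)\Big)
\tag{1}
$$

subject to:

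- $(x_{a(n)},x_n)\in X_n$ whenever $\Pi'_n>0$, with $x_{a(n)}$ omitted at the root;
- $(x_n,y_n^\omega)\in Y_n^\omega$ whenever $\Pi'_nR_n(\omega)>0$;
- non-anticipativity of the operational trajectories $y_n^\omega$ among the retained scenarios.

The sets and cost functions are arbitrary, so integer variables are allowed. The optimal value of the MHSP is $\mathit{MHSP}=V(\Pi,P)$.

The following concavity property is standard; see Maggioni and Pflug (2016).

**Lemma 1.** *$V$ is concave in $R$ for fixed $\Pi'$, and concave in $\Pi'$ for fixed $R$.*

*Proof.* Let $R=\sum_k\lambda_kR^k$ be a convex combination with positive coefficients. Each $R_n^k$ is supported within the support of $R_n$. A feasible solution for $R$ therefore restricts to a feasible solution for each $R^k$. Its cost is the $\lambda$-average of the costs of the restrictions. Taking the infimum gives $V(\Pi',R)\ge\sum_k\lambda_kV(\Pi',R^k)$. The argument for $\Pi'$ is the same. ∎

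### 2.2. Refinement Chains and Existing Bounds

We use the chains of Micheli et al. (2026). At operational level $\gamma\in[\Gamma]$, each $\Omega_n$ is covered by $m_\gamma$ groups of $g_\gamma$ scenarios. The groups share $f\ge0$ fixed scenarios, where $f<g_\gamma$, and are otherwise disjoint. Group $j$ has a law $P^{(\gamma)}_{n,j}$ with that group as its support, and a weight $\phi^{(\gamma)}_{n,j}>0$.

Level $\Gamma$ has one group, with law $P_n$ and weight one. Each group $j$ at level $\gamma+1$ has $b_\gamma=m_\gamma/m_{\gamma+1}\ge2$ children $j'\prec j$, and

$$
\phi^{(\gamma+1)}_{n,j}P^{(\gamma+1)}_{n,j}=\sum_{j'\prec j}\phi^{(\gamma)}_{n,j'}P^{(\gamma)}_{n,j'}.
\tag{2}
$$

For fixed $n$ and $\gamma$, the laws $P^{(\gamma)}_{n,j}$ are linearly independent, since each group has a scenario of its own.

Strategic level $\ell$ has laws $\Pi_i^{(\ell)}$ and weights $\psi_i^{(\ell)}$ for $i\in[\hat m_\ell]$. They satisfy the analogue of (2), and the top level consists of $\Pi$ alone. Put

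$$
V_\ell(R)=\sum_{i=1}^{\hat m_\ell}\psi_i^{(\ell)}V(\Pi_i^{(\ell)},R).
$$

By Lemma 1, each $V_\ell$ is concave and $V_\ell\le V_{\ell+1}$.

A *tuple* $\mathbf j\in[m_\gamma]^{\mathcal N}$ selects one group at every node. Write $P^{(\gamma)}_{\mathbf j}=(P^{(\gamma)}_{n,j_n})_n$ and $\phi^{(\gamma)}_{\mathbf j}=\prod_n\phi^{(\gamma)}_{n,j_n}$. The expectation-based bound is

$$
\mathit{MHEG}(\ell,\gamma)=\sum_{\mathbf j}\phi^{(\gamma)}_{\mathbf j}\,V_\ell\big(P^{(\gamma)}_{\mathbf j}\big).
\tag{3}
$$

We assume that the MHSP is feasible and that the subproblems in (3) have finite values. Lemma 1 then makes the values used in Section 3 finite. The *gap* of a bound is $\mathit{MHSP}$ minus the bound, and $\Delta(\ell,\gamma)$ denotes the gap of (3).

With the strategic tree undivided, the node-based scheme solves only the subproblems with tuples $(j,\dots,j)$. It multiplies the cost that the $j$-th optimal solution incurs at node $n$ by $\phi^{(\gamma)}_{n,j}$, and sums over $n$ and $j$. Propositions 2 and 6 of Micheli et al. assert that the result is a lower bound.

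**Example 1.** Take a root, node 1, with a single child, node 2. Impose $x_1=x_2=x\in[0,1]$ and set the strategic costs to zero. Use singleton groups with the following operational data.

| | Scenario 1 | Scenario 2 |
|---|---|---|
| Node 1 | cost $x$, probability $3/4$ | cost $2(1-x)$, probability $1/4$ |
| Node 2 | cost $2(1-x)$, probability $1/4$ | cost $x$, probability $3/4$ |

The expected cost is $1+x/2$, so $\mathit{MHSP}=1$. Both node-based subproblems minimize $2-x$ and have the unique solution $x=1$. The node-based value is therefore $3/4+3/4=3/2>\mathit{MHSP}$. The expectation-based bound is $3/8$.

The proof of their Proposition 2 multiplies the terms of an inequality between two sums by node-dependent factors, which need not preserve it. When the weights do not depend on $n$, that step is correct and the bound is valid.

## 3. Lower Bounds via Random Nested Dissection

We first identify a property of a random dissection that guarantees the strength of (3). We then give two constructions with this property. Both use only the probabilities, not the costs or constraints.

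### 3.1. The General Scheme

*Dissection.* A *piece* $v$ at level $\gamma$ consists of a weight $\lambda_v>0$ and operational laws

$$
R_{v,n}=\sum_{j=1}^{m_\gamma}\alpha_{v,n,j}P^{(\gamma)}_{n,j},\qquad n\in\mathcal N,
$$

where each $\alpha_{v,n}$ is a probability vector. Its *width* is the largest number of positive entries in any $\alpha_{v,n}$. A piece of width $r$ retains at most $f+r(g_\gamma-f)$ scenarios per node. Pieces of width one correspond to the subproblems in (3).

**Definition 1.** A *nested dissection* is a finite rooted tree of pieces. Its root is $(1,P)$ at level $\Gamma$. Every piece $v$ at a level $\gamma+1\ge2$ has children $u\prec v$ at level $\gamma$ such that

$$
\lambda_vR_v=\sum_{u\prec v}\lambda_uR_u.
\tag{4}
$$

Let $\mathcal D_\gamma$ be the set of pieces at level $\gamma$, and let $K_\gamma=|\mathcal D_\gamma|$. The width of the dissection is the largest width of a piece. A random nested dissection is *unbiased* if

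$$
\mu_\gamma(\mathbf j):=\sum_{v\in\mathcal D_\gamma}\lambda_v\prod_n\alpha_{v,n,j_n}
\quad\text{satisfies}\quad
\mathbb E\,\mu_\gamma(\mathbf j)=\phi^{(\gamma)}_{\mathbf j}
\quad\text{for all }\gamma,\mathbf j.
\tag{5}
$$

*Subproblems & Bound.* We solve (1) for each strategic group and each piece, giving $\hat m_\ell K_\gamma$ independent subproblems.

**Definition 2.** The *Multi-Horizon Random Group bound* is

$$
\mathit{MHRG}(\ell,\gamma)=\sum_{v\in\mathcal D_\gamma}\lambda_vV_\ell(R_v).
$$

*Properties.* Randomness affects the strength of this bound but never its validity.

**Proposition 1.**

*(a) For every nested dissection, $\mathit{MHRG}(\ell,\gamma)$ is nondecreasing in $\ell$ and in $\gamma$. It equals $\mathit{MHSP}$ when both levels are highest, and is therefore always a lower bound.*

*(b) For an unbiased dissection and all $\ell,\gamma$,*

$$
\mathbb E\,\mathit{MHRG}(\ell,\gamma)\ge\mathit{MHEG}(\ell,\gamma),
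$$

*with equality if the width is one.*

*(c) Let $B_T(\ell,\gamma)$ be the largest of the bounds from $T$ independent unbiased dissections. Then $B_T$ has the properties in (a), and for every $\ell,\gamma$ and $\varepsilon>0$,*

$$
\Pr\big[\mathit{MHSP}-B_T(\ell,\gamma)>(1+\varepsilon)\Delta(\ell,\gamma)\big]\le(1+\varepsilon)^{-T}.
$$

*Proof.* (a) Taking total masses in (4) gives $\lambda_v=\sum_{u\prec v}\lambda_u$. Concavity then yields $\lambda_vV_\ell(R_v)\ge\sum_{u\prec v}\lambda_uV_\ell(R_u)$. Summing over $v$ proves monotonicity in $\gamma$. Monotonicity in $\ell$ follows from $V_\ell\le V_{\ell+1}$. At the highest levels the only subproblem is $V(\Pi,P)$.

(b) Each $R_v$ is the convex combination $\sum_{\mathbf j}\big(\prod_n\alpha_{v,n,j_n}\big)P^{(\gamma)}_{\mathbf j}$. Hence

$$
\mathit{MHRG}(\ell,\gamma)\ge\sum_{\mathbf j}\mu_\gamma(\mathbf j)\,V_\ell\big(P^{(\gamma)}_{\mathbf j}\big),
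$$

with equality for width one. Take expectations and use (5).

(c) A maximum of nondecreasing chains is nondecreasing. The gap of one draw is nonnegative by (a) and has mean at most $\Delta=\Delta(\ell,\gamma)$ by (b). If $\Delta=0$, the gap vanishes almost surely. Otherwise, by Markov's inequality, it exceeds $(1+\varepsilon)\Delta$ with probability at most $1/(1+\varepsilon)$. Independence completes the proof. ∎

For width one, taking expectations in (a) recovers the expectation-based chains of Micheli et al. (their Propositions 1, 3 and 5). It remains to make $K_\gamma$ small.

### 3.2. Coupling-Based Combination

*Dissection.* The first construction has width one. The reduction in the next lemma is Carathéodory's argument, randomized to preserve the mean as in Deville and Tillé (2004).

**Lemma 2.** *Let $\theta_n$, $n\in\mathcal N$, be laws on $[b]$. There is a random law $\mu$ on $[b]^{\mathcal N}$ that always has marginals $\theta_n$, has at most $N(b-1)+1$ atoms, and satisfies $\mathbb E\mu=\bigotimes_n\theta_n$. If every $\theta_n$ is uniform, $b$ atoms suffice.*

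*Proof.* For each $n$, divide a circle of length one into arcs of lengths $\theta_n(j)$, labelled by $j$. Rotate these $N$ partitions independently and uniformly. Given the rotations, let $\mu$ be the law of the tuple of labels at a uniform point of the circle. It has the required marginals and at most $Nb$ atoms. At any fixed point, the labels are independent with laws $\theta_n$. Thus $\mathbb E\mu=\bigotimes_n\theta_n$.

The linear map from a signed measure to its marginals has rank at most $N(b-1)+1$, because all marginals have the same total mass. If $\mu$ has more atoms than this, some nonzero signed measure $\nu$ on its support has zero marginals. Such a $\nu$ takes both signs.

Let $t_+,t_->0$ be maximal with $\mu+t_+\nu\ge0$ and $\mu-t_-\nu\ge0$. Move to the first measure with probability $t_-/(t_++t_-)$, and to the second otherwise. This preserves the marginals and the mean, and removes an atom. At most $N-1$ such steps are needed.

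For uniform laws, identify $[b]$ with $\mathbb Z_b$ and draw independent uniform shifts $\sigma_n\in\mathbb Z_b$. Take $\mu$ uniform on the $b$ tuples $(k+\sigma_n)_n$, $k\in\mathbb Z_b$. Its marginals are uniform, and each of these tuples is uniformly distributed. ∎

Build the dissection from the root. Given a piece with weight $\lambda$ and tuple $\mathbf j$ at level $\gamma+1$, apply Lemma 2, with fresh randomness, to

$$
\theta_n(j')=\phi^{(\gamma)}_{n,j'}\big/\phi^{(\gamma+1)}_{n,j_n},\qquad j'\prec j_n.
$$

Each atom $\mathbf j'$ of the resulting law $\mu$ gives a child $\big(\lambda\mu(\mathbf j'),P^{(\gamma)}_{\mathbf j'}\big)$.

*Subproblems & Bound.* Definition 2 now uses a subset of the subproblems in (3), with new weights.

*Properties.* For a fixed chain, the size of this subset is polynomial in $N$.

**Proposition 2.** *The construction is an unbiased nested dissection of width one, with*

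$$
K_\gamma\le\prod_{\delta=\gamma}^{\Gamma-1}\big(N(b_\delta-1)+1\big).
\tag{6}
$$

*If $\phi^{(1)}_{n,j}=1/m_1$ for all $n,j$, then $K_\gamma=m_\gamma$ at every level.*

*Proof.* The marginal condition and (2) give (4). The counts follow from Lemma 2. If $\mathbf j$ is the tuple of parents of $\mathbf j'$, then

$$
\mathbb E\big[\mu_\gamma(\mathbf j')\mid\mathcal D_{\gamma+1}\big]
=\mu_{\gamma+1}(\mathbf j)\,\phi^{(\gamma)}_{\mathbf j'}\big/\phi^{(\gamma+1)}_{\mathbf j}.
$$

Downward induction on $\gamma$ proves (5). ∎

If only one operational level $\gamma<\Gamma$ is of interest, apply the construction to the chain consisting of levels $\gamma$ and $\Gamma$ alone. The count becomes $N(m_\gamma-1)+1$, as in Table 1.

**Example 1 continued.** A law with the required marginals gives the tuples $(1,1)$, $(2,2)$, $(1,2)$, $(2,1)$ the masses $t$, $t$, $3/4-t$, $1/4-t$. The resulting bound is $2t$. Having at most three atoms forces $t\in\{0,1/4\}$, and unbiasedness forces $\mathbb Et=3/16$. The bound is thus $1/2$ with probability $3/4$ and zero otherwise. Its mean is $\mathit{MHEG}=3/8$.

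### 3.3. Mixture-Based Combination

*Dissection.* Allowing width $r\ge2$ removes the dependence on $N$ for arbitrary weights. We use the following known form of the alias method (see Dieter, 1982) and include its proof.

**Lemma 3.** *Let $p\ge1$ and $w\ge2$ be integers. A probability vector with at most $p(w-1)+1$ positive entries is the average of $p$ probability vectors, each with at most $w$ positive entries.*

*Proof.* Scale the vector to total mass $p$ and use induction on $p$. The case $p=1$ is immediate. For $p>1$, list the positive entries, pad with zeros to length $s=p(w-1)+1$, and sort increasingly.

The smallest $w-1$ entries sum to at most $p(w-1)/s<1$. The largest $w$ sum to at least $pw/s\ge1$. Take the first run of $w$ consecutive entries whose sum is at least one. Its first $w-1$ entries sum to less than one, since they are either the smallest entries or part of the preceding run.

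Remove these $w-1$ entries and enough of the next to make total mass one. The remainder has mass $p-1$ and at most $(p-1)(w-1)+1$ positive entries. ∎

Set $K_\Gamma=w_\Gamma=1$. For $\gamma=\Gamma-1,\dots,1$, define

$$
s_\gamma=b_\gamma w_{\gamma+1},\qquad
p_\gamma=\Big\lceil\frac{s_\gamma-1}{r-1}\Big\rceil,\qquad
w_\gamma=1+\Big\lceil\frac{s_\gamma-1}{p_\gamma}\Big\rceil,\qquad
K_\gamma=p_\gamma K_{\gamma+1}.
\tag{7}
$$

Then $2\le w_\gamma\le r$ and $s_\gamma\le p_\gamma(w_\gamma-1)+1$.

At each node $n$ we build laws $A^{(\gamma)}_{n,k}$, indexed by $k\in\mathbb Z_{K_\gamma}$. Each is a mixture of at most $w_\gamma$ group laws of level $\gamma$. Start with $A^{(\Gamma)}_{n,0}=P_n$. By (2), $A^{(\gamma+1)}_{n,k}$ is a mixture of at most $s_\gamma$ group laws of level $\gamma$. Lemma 3, applied to its coefficients, defines laws with

$$
A^{(\gamma+1)}_{n,k}=\frac1{p_\gamma}\sum_{\substack{k'\in\mathbb Z_{K_\gamma}\\ k'\equiv k\ (\mathrm{mod}\ K_{\gamma+1})}}A^{(\gamma)}_{n,k'}.
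\tag{8}
$$

Now draw independent uniform shifts $\sigma_n\in\mathbb Z_{K_1}$, and use the same shifts at all levels. Piece $k\in\mathbb Z_{K_\gamma}$ has weight $1/K_\gamma$ and laws $(A^{(\gamma)}_{n,k+\sigma_n})_n$. Its parent is piece $k\bmod K_{\gamma+1}$.

*Subproblems & Bound.* Definition 2 becomes the average

$$
\mathit{MHRG}(\ell,\gamma)=\frac1{K_\gamma}\sum_{k\in\mathbb Z_{K_\gamma}}V_\ell\Big(\big(A^{(\gamma)}_{n,k+\sigma_n}\big)_n\Big).
$$

*Properties.* The number of pieces depends on neither $N$ nor the probabilities.

**Proposition 3.** *For every $r\ge2$, the construction is an unbiased nested dissection of width at most $r$, with*

$$
K_{\Gamma-1}=\Big\lceil\frac{m_{\Gamma-1}-1}{r-1}\Big\rceil,
\qquad
K_\gamma\le\max\Big\{1,\ \frac2r\,m_\gamma^{\,1+3/(r-1)}\Big\}\quad\text{for all }\gamma.
\tag{9}
$$

*Proof.* Adding $\sigma_n$ commutes with reduction modulo $K_{\gamma+1}$, so (8) gives (4).

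Iterating (8) shows that the average of $A^{(\gamma)}_{n,k}$ over $k$ is $P_n$. By linear independence, the average coefficient of $P^{(\gamma)}_{n,j}$ is $\phi^{(\gamma)}_{n,j}$. For fixed $k$, the indices $k+\sigma_n$ are independent and uniform modulo $K_\gamma$. Each product in (5) therefore has mean $\phi^{(\gamma)}_{\mathbf j}$, which proves unbiasedness.

The formula for $K_{\Gamma-1}$ is immediate from (7). For the general bound, (7) gives

$$
p_\gamma w_\gamma\le s_\gamma+2(p_\gamma-1)\le s_\gamma\Big(1+\frac2{r-1}\Big).
$$

Multiply over the levels and use $\Gamma-\gamma\le\log_2m_\gamma$ to obtain

$$
K_\gamma w_\gamma\le m_\gamma\Big(1+\frac2{r-1}\Big)^{\Gamma-\gamma}\le m_\gamma^{\,1+3/(r-1)}.
$$

If $p_\gamma\ge2$, then $s_\gamma-1>(p_\gamma-1)(r-1)\ge p_\gamma(r-1)/2$, so $w_\gamma>r/2$. If $p_\gamma=1$, then $w_\gamma=s_\gamma\ge w_{\gamma+1}$. Hence $K_\gamma>1$ implies $w_\gamma>r/2$, and (9) follows. ∎

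Applied to a two-level chain, Proposition 3 gives the last row of Table 1. For a whole chain, it gives $K_\gamma\le m_\gamma$ at every level once $(r-1)\ln(r/2)\ge3\ln m_1$. Thus the subproblem count of the node-based scheme is attainable for arbitrary weights, with width $O(\log m_1/\log\log m_1)$.

## 4. Optimality of the Dissections

In this section the strategic tree is undivided. We write $V(R)=V(\Pi,R)$ and omit the level when it is fixed.

We use linear test instances defined by a finite set $Z$ of *actions* and cost vectors $h_n^z\in\mathbb R^{\Omega_n}$. The root chooses a probability vector on $Z$. Equality constraints copy it to all strategic and operational variables. The operational price of coordinate $z$ is $h_n^z(\omega)/\Pi_n$, and strategic costs are zero. Then

$$
V(R)=\min_{z\in Z}\sum_n\langle R_n,h_n^z\rangle.
$$

By linear independence, the *group costs* $\langle P_{n,j},h_n^z\rangle$ at a given level can be prescribed freely.

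### 4.1. Number and Size of the Subproblems

One could consider more general *splittings* $P=\sum_kW^k$, where the $W_n^k$ are arbitrary nonnegative measures on $\Omega_n$. Subproblem $k$ is (1) with $W^k$ in place of $R$ and with $c_n$ multiplied by $W_n^k(\Omega_n)$. The sum of the optimal values is a lower bound, by the proof of Lemma 1. This freedom does not help in competing with (3).

**Lemma 4.** *Fix a level. Suppose that a random splitting, chosen independently of costs and constraints, has expected gap at most $C\Delta$ on every instance, where $C<\infty$. Then almost surely every nonzero $W^k$ equals $\lambda R$ for a piece $(\lambda,R)$ of that level.*

*Proof.* Let $U$ be the linear span of the families $P_{\mathbf j}$. It contains $P$. For $h\in U^\perp$, take two actions with costs $h$ and $-h$. Then $\mathit{MHSP}=\Delta=0$, while the splitting has gap $\sum_k|\langle W^k,h\rangle|$. This gap must vanish almost surely.

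Letting $h$ range over a basis of $U^\perp$ gives $W^k\in U$ almost surely. The measures $W_n^k$ therefore have the same mass for all $n$, and each is a linear combination of the $P_{n,j}$. Evaluating it at a scenario belonging only to group $j$ shows that the coefficients are nonnegative. ∎

In particular, the node-based scheme can be made valid by moving its weights inside the minimization, that is, by taking $W_n^j=\phi_{n,j}P_{n,j}$. If the weights depend on $n$, however, this repair has a positive gap on some instance for which (3) is exact.

Call the weights *generic* if the numbers $\phi^{(1)}_{n,j}$, for $n\in\mathcal N$ and $j<m_1$, are algebraically independent over $\mathbb Q$. Lebesgue-almost every choice of weights is generic.

**Proposition 4.** *For generic weights, every nested dissection of width at most $r$ satisfies the following.*

*(a) If $r=1$, then $K_\gamma$ is at least the right side of (6).*

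*(b) If $r\ge2$ and $N\ge m_\gamma-2$, then $K_\gamma\ge\lceil(m_\gamma-1)/(r-1)\rceil$.*

*(c) If every $b_\gamma=2$, then either $K_1>N$ or*

$$
K_1\ge\frac1{2r}\,m_1^{\,1+1/(5r)}.
$$

The proof is in Appendix A. Parts (a) and (b) match the counts of Table 1 for arbitrary weights exactly. The count $m$ for equal weights is also optimal, since each group must occur in some piece.

For large $N$, part (c) matches (9) up to the numerical constants in the factor and the exponent. For binary chains with $N\ge m_1$, it also shows that $K_1\le m_1$ requires $5r\ln(2r)\ge\ln m_1$. The width of order $\log m_1/\log\log m_1$ in Section 3.3 is therefore optimal.

### 4.2. Randomization and Repetition

Fix a level with $m\ge2$ equiprobable groups at every node. A *certifying algorithm* adaptively requests the values $V(R)$ of at most $Q$ pieces at this level. It learns nothing else about the costs or constraints. It must return a number that is at most $\mathit{MHSP}$ on every instance and for every outcome of its randomness.

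**Proposition 5.**

*(a) For every deterministic certifying algorithm using width at most $r<m$, there is a linear instance on which its gap is at least one, while $\Delta\le Q(r/m)^N$.*

*(b) Fix $m$, $Q$ and $\varepsilon,\eta>0$, and let $N$ be sufficiently large. For every randomized certifying algorithm using width one, there is a linear instance on which its gap exceeds $(1+\varepsilon)\Delta$ with probability at least $(1+\varepsilon)^{-Q/m}-\eta$.*

*Proof.* An algorithm that receives only the answer zero must return at most zero, because the instance might have zero costs.

(a) Answer every request with zero, and let $S_{k,n}$ be the set of groups used at node $n$ in request $k$. Create one action of constant total cost one. For each $k$, add an action whose group cost at node $n$ is zero on $S_{k,n}$ and $m$ elsewhere.

All the answers are correct for this instance. Under $P$, each added action costs at least $N(m-r)\ge1$, so $\mathit{MHSP}=1$. Moreover, $V(P_{\mathbf j})$ is zero on the union of the boxes $\prod_nS_{k,n}$ and one elsewhere. Hence $\Delta\le Q(r/m)^N$.

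(b) Choose $\theta\in(\varepsilon/(1+\varepsilon),1)$ such that $(1-\theta)^{Q/m}\ge(1+\varepsilon)^{-Q/m}-\eta/2$. Let $S_i$ be the set of tuples that select group $i$ at the root. Draw $i$ uniformly from $[m]$. Form $G\subseteq S_i$ by including each tuple independently with probability $\theta$.

Create one action with cost one on group $i$ at the root and all other group costs zero. For each $\mathbf t\in S_i\setminus G$, add an action whose group cost at node $n$ is zero on $t_n$ and one elsewhere. Under $P$, the first action costs $1/m$ and the others cost $N(1-1/m)\ge1/m$. Thus

$$
V(P_{\mathbf j})=\mathbf 1_{\{\mathbf j\in G\}},\qquad
\mathit{MHSP}=\frac1m,\qquad
\Delta=\frac1m\Big(1-\frac{|G|}{m^{N-1}}\Big).
$$

Fix the randomness of the algorithm. Let $Q_i$ be the number of distinct tuples in $S_i$ that it requests when all answers are zero. On the random instance, it receives only zeros with probability

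$$
\frac1m\sum_{i=1}^m(1-\theta)^{Q_i}\ge(1-\theta)^{Q/m},
$$

by convexity. In that event its gap is at least $1/m$.

For large $N$, Chebyshev's inequality gives $|G|/m^{N-1}>\varepsilon/(1+\varepsilon)$ with probability at least $1-\eta/2$. In that event $(1+\varepsilon)\Delta<1/m$. Both events occur with probability at least $(1+\varepsilon)^{-Q/m}-\eta$. Averaging over the instances yields a fixed instance with at least this failure probability. ∎

For equal weights, the node-based scheme is a deterministic certifying algorithm with $Q=m$ and $r=1$. Part (a) gives the factor $m^{N-1}$ stated in the introduction.

Propositions 1 and 2 give failure probability at most $(1+\varepsilon)^{-T}$ with $Q=mT$ requests of width one. By part (b), no certifying algorithm with the same budget and width has a smaller failure probability uniformly in $N$.

## 5. Conclusions

The strength of the expectation-based bound does not require exponential enumeration. Random nested dissections give bounds that are always valid and monotone, and whose mean is at least that bound. At one level, the number of subproblems is linear in the number of strategic nodes. It is independent of that number if the groups are equiprobable or if two groups per node are allowed.

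The comparison with the expectation-based bound holds in the mean, and up to a factor $1+\varepsilon$ in the gap with high probability. It need not hold for each draw. Proposition 5 shows that this limitation is unavoidable when only a few subproblem values are observed. Our optimality results do not cover methods that choose their subproblems using primal or dual solutions. We have not carried out numerical experiments, and the figures in Table 1 are subproblem counts.

## Appendix A. Proof of Proposition 4

We count parameters using transcendence degree, written $\operatorname{trdeg}$. It is additive in towers of fields and is at most the number of generators.

Consider the conditional weights $\phi^{(\gamma)}_{n,j'}/\phi^{(\gamma+1)}_{n,j}$ for $j'\prec j$, omitting one child of each group. There are $N(m_1-1)$ of them, and they generate the same field as the level-one weights. They are therefore algebraically independent. Those with a numerator at level $\gamma$ or higher generate the same field as the level-$\gamma$ weights, and there are $m_\gamma-1$ of these per node.

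**Part (a).** Let a piece $v$ at level $\gamma+1$ have tuple $\mathbf j$ and $c$ children. By (2), (4) and linear independence, each conditional weight of a child of group $j_n$ is a sum of some of the ratios $\lambda_u/\lambda_v$, $u\prec v$. These ratios sum to one, so they generate a field of transcendence degree at most $c-1$. This field contains $N(b_\gamma-1)$ algebraically independent numbers. Hence $c\ge N(b_\gamma-1)+1$, and multiplying over the levels proves (a).

**Part (b).** Put $K=K_\gamma$ and $m=m_\gamma$. By (4) and linear independence,

$$
\phi^{(\gamma)}_{n,j}=\sum_{v\in\mathcal D_\gamma}\lambda_v\alpha_{v,n,j}.
$$

The weights $\lambda_v$ require at most $K-1$ generators, and each vector $\alpha_{v,n}$ requires at most $r-1$. Therefore

$$
N(m-1)\le K-1+NK(r-1).
$$

If $K(r-1)\le m-2$, this gives $N\le K-1\le m-3$, contrary to the hypothesis.

**Part (c).** We show that the average number of pieces in which a group occurs must double every $5r$ levels. Use the depth $d=\Gamma-\gamma$, and put $D=\Gamma-1$, so that $m_1=2^D$. Assume $K_1\le N$.

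*Step 1: choice of a node.* Let $F$ be the field generated over $\mathbb Q$ by all the weights $\lambda_v$. It is generated by the leaf weights, which sum to one, so $\operatorname{trdeg}_{\mathbb Q}F\le N-1$.

At some node $n$, the $m_1-1$ conditional weights are algebraically independent over $F$. Otherwise the total transcendence degree would be at most $N-1+N(m_1-2)<N(m_1-1)$. Fix this node and write $\phi_j$ for its group weights. Those at depth $d$ have transcendence degree $2^d-1$ over $F$.

For a piece $v$ and a group $j$ at the same depth, define the *entry* $\kappa_{v,j}=\lambda_v\alpha_{v,n,j}/\phi_j\ge0$. Then

$$
\sum_j\kappa_{v,j}\phi_j=\lambda_v,
\tag{10}
$$

and (2), (4) and linear independence give

$$
\sum_{u\prec v}\kappa_{u,j'}=\kappa_{v,j}\qquad(j'\prec j).
\tag{11}
$$

*Step 2: a local inequality.* Put $s=r+1$, so that $2^s\ge4r$. Fix a piece $v$ at depth $d\le D-s$. For $0\le i\le s$, let $E_i$ be the number of positive entries belonging to descendants of $v$ at depth $d+i$. In particular, $E_0\ge1$ counts the positive entries of $v$ itself. Let $L$ be the field generated over $F$ by all these entries.

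By (11), the $E_i$ positive entries at depth $d+i$ fall into $2E_{i-1}$ nonempty classes, and the sum of each class is an entry at depth $d+i-1$. They therefore require at most $E_i-2E_{i-1}\ge0$ additional generators. Thus

$$
\operatorname{trdeg}_FL\le E_0+\sum_{i=1}^s(E_i-2E_{i-1}).
\tag{12}
$$

Now consider equations (10) for the descendants of $v$ at depth $d+s$. They form a linear system over $L$, satisfied by the $2^{d+s}$ group weights at that depth. By (11), its matrix has exactly $2^sE_0$ nonzero columns. Each row has at most $r$ nonzero entries. A set of rows forming a basis of the row space must meet every nonzero column, so the rank is at least $2^sE_0/r$.

These group weights consequently have transcendence degree at most $2^{d+s}-2^sE_0/r$ over $L$. Over $F$ their transcendence degree is $2^{d+s}-1$. It follows that $\operatorname{trdeg}_FL\ge2^sE_0/r-1$. Together with (12), this gives

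$$
\sum_{i=1}^s(E_i-2E_{i-1})\ge\Big(\frac{2^s}r-2\Big)E_0\ge\frac{2^sE_0}{2r}.
\tag{13}
$$

*Step 3: accumulation along the chain.* Let $2^de_d$ be the total number of positive entries at depth $d$. Then $e_0=1$, and $e_d$ is nondecreasing by (11). Sum (13) over the pieces at depth $d$ and divide by $2^{d+s}$ to obtain

$$
\sum_{i=1}^s2^{i-s}(e_{d+i}-e_{d+i-1})\ge\frac{e_d}{2r}.
$$

For $t+5r\le D$, sum this inequality over $d=t,\dots,t+4r-1$. For each $i$, the differences telescope to at most $e_{t+5r}-e_t$. Since $\sum_{i=1}^s2^{i-s}<2$, we get

$$
2(e_{t+5r}-e_t)\ge4r\cdot\frac{e_t}{2r}=2e_t.
$$

Hence $e_{t+5r}\ge2e_t$, and so $e_D\ge2^{\lfloor D/(5r)\rfloor}\ge\tfrac12m_1^{1/(5r)}$. Each of the $K_1$ leaves has at most $r$ positive entries, so

$$
rK_1\ge m_1e_D\ge\tfrac12\,m_1^{\,1+1/(5r)}.\qquad\blacksquare
$$
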